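# Topology decides the quantum advantage for non-Hermitian eigenproblems at constant accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the problem of deciding whether a diagonalizable local operator has an eigenvalue in a fixed target set or its whole spectrum in a fixed background set. The accuracy is a constant fraction of the total interaction strength. Suppose the Jordan condition number $K$ is polynomial and a guiding state of inverse-polynomial overlap is given. If the background does not enclose the target, as for line gaps and $PT$-symmetry breaking, the problem is classically easy. If it does, as for point gaps, the problem is BQP-complete for suitable constant locality and strength. This advantage has no Hermitian counterpart. Without a guiding state the enclosed problem is QMA-complete, a non-Hermitian analogue of the quantum PCP conjecture. For exponentially bounded $K$, the first case lies in $\mathrm{SBQP}\subseteq\mathrm{PP}$ and the second is PSPACE-complete. We also prove that a translation-invariant finite-range operator on a large periodic lattice is either normal or has exponentially large $K$. When exponential $K$ is allowed, guided detection of $PT$-symmetry breaking at inverse-polynomial accuracy is SBQP-complete for $O(\log n)$-local operators.

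---

A complex spectrum can be gapped in two ways: it can avoid a line or it can avoid a point [2]. Zhang, Zhang, He and Yuan [1] gave quantum algorithms for both gaps, with the same cost. The cost is polynomial in the inverse accuracy, the inverse overlap of a guiding state, and a bound $K$ on the Jordan condition number. They applied the method to $PT$-symmetry breaking, Liouvillian gaps and Markov chains. Other non-normal eigensolvers are given in [3–5].

Does non-Hermiticity itself contribute any quantum advantage? The hardness proof in [1] uses $i$ times a Hermitian matrix, so it inherits the advantage of Hermitian energy estimation at inverse-polynomial accuracy [6]. At constant relative accuracy that advantage disappears [6,7]. Yang, Leng, Wu and Lin [8] showed that pseudospectrum membership is QMA-complete and that proximity to the spectrum is PSPACE-hard. Their results also concern inverse-polynomial relative accuracy, and they place no bound on $K$.

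Here we answer the question at constant accuracy, for every fixed spectral geometry. Outside the holes of the allowed spectrum, a large $K$ is only as harmful as a small guiding overlap. Inside a hole, it can be exchanged for accuracy $K^{-\Omega(1)}$. Our main tool is a strictly local operator of bounded total strength that performs this exchange. We then show that bulk systems force $K$ to be exponential, and we determine the complexity of $PT$-symmetry breaking for such $K$.

***Eigenvalue problems.*** An operator $A=\sum_jh_j$ on $n$ qubits is $k$-local if each $h_j$ acts on at most $k$ qubits. Its *strength* is $w(A)=\sum_j\|h_j\|$, and $N=2^n$. Inputs have rational real and imaginary parts and total length $\mathrm{poly}(n)$. Let $\kappa(A)$ be the infimum of $\|P\|\|P^{-1}\|$ over Jordan decompositions $A=PJP^{-1}$. For diagonalizable $A$,

$$\|f(A)\|\le\kappa(A)\max_{\lambda\in\operatorname{spec}A}|f(\lambda)|.\tag{1}$$

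Fix disjoint nonempty compact sets $E,F\subset\mathbb C$, called the *background* and the *target*. Write $E_\varepsilon,F_\varepsilon$ for their closed $\varepsilon$-neighborhoods. The parameters $\varepsilon,k,W$ below are constants.

**Problem 1.** We are given a diagonalizable $k$-local $A$ with $w(A)\le W$, and a number $K\ge\kappa(A)$. Output `True` if $A$ has an eigenvalue in $F_\varepsilon$, and `False` if $\operatorname{spec}A\subseteq E_\varepsilon$.

In the *guided* version we are also given $\gamma>0$ and a state $|\psi\rangle$, as a list of its nonzero amplitudes up to normalization. In the `True` case, some unit right eigenvector $|v\rangle$ with eigenvalue in $F_\varepsilon$ satisfies $|\langle v|\psi\rangle|\ge\gamma$.

This is the type of guiding promise used in Problem 2 of [1]. We call $F$ *exposed* if it lies in the unbounded component of $\mathbb C\setminus E$, and *enclosed* otherwise.

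All complexity classes are promise classes. A problem is in SBQP if a uniform polynomial-size quantum circuit accepts with probability at least $2p_0$ on yes-instances and at most $p_0$ on no-instances, for an efficiently computable $p_0\ge2^{-\mathrm{poly}(n)}$. It is known that $\mathrm{QMA}\subseteq\mathrm{SBQP}\subseteq\mathrm{PP}$ [10].

**Theorem 1.** *For all $E,F$ and every sufficiently small $\varepsilon>0$, Problem 1 has the following complexity.*

| Regime | $F$ exposed | $F$ enclosed |
|---|---|---|
| guided, $K,\gamma^{-1}\le\mathrm{poly}(n)$ | in BPP | BQP-complete |
| unguided, $K\le\mathrm{poly}(n)$ | in QMA | QMA-complete |
| unguided, $K\le2^{\mathrm{poly}(n)}$ | in SBQP | PSPACE-complete |

*The containments hold for all constants $k,W$. Hardness holds when $k,W$ exceed constants depending on $E,F,\varepsilon$. BQP-hardness holds even for $\gamma=0.99$.*

***Polynomial filters for exposed targets.*** Let $\hat E$ be $E$ together with the bounded components of its complement. By Runge's theorem, for each $z\notin\hat E$ there is a polynomial $q$ with $\max_E|q|<1$ and $|q(z)|>2$.

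Suppose $F$ is exposed. By compactness there are fixed polynomials $q_1,\dots,q_r$, with coefficients in $\mathbb Q(i)$, such that for small $\varepsilon$

$$\max_i|q_i|\le1\ \text{ on }E_\varepsilon,\qquad \max_i|q_i|\ge2\ \text{ on }F_\varepsilon.\tag{2}$$

Put $p_i=q_i^d$ with $d=\lceil\log_2(2K/\gamma)\rceil$. In the `False` case, Eq. (1) gives $\|p_i(A)^\dagger\psi\|\le K$ for every $i$. In the `True` case, some $i$ has

$$\|p_i(A)^\dagger\psi\|\ge|\langle\psi|p_i(A)|v\rangle|\ge2^d\gamma\ge2K.$$

We distinguish these cases with the sampling method of Le Gall [7]. Write $h_j=a_ju_j$ with rational $a_j\in[\|h_j\|,2\|h_j\|]$. Expand $p_i(A)=\sum_\alpha b_\alpha U_\alpha$, where each $U_\alpha$ is a product of $O(d)$ contractions $u_j$. Then $\beta_i:=\sum_\alpha|b_\alpha|\le\Gamma^d$ for a constant $\Gamma\geq 1$.

Sample $\alpha,\alpha'$ independently with probabilities $|b_\alpha|/\beta_i$, which can be done factor by factor. Sample a basis string $x$ with probability $|\langle x|\psi\rangle|^2$. The random variable

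$$\beta_i^2\,\frac{b_\alpha\bar b_{\alpha'}}{|b_\alpha b_{\alpha'}|}\,\frac{\langle x|U_\alpha U_{\alpha'}^\dagger|\psi\rangle}{\langle x|\psi\rangle}$$

has mean $\|p_i(A)^\dagger\psi\|^2$ and second moment at most $\Gamma^{4d}$. Each $u_j$ is $2^k$-sparse, so one sample takes time $2^{O(kd)}\mathrm{poly}(n)$. With high probability, $O(\Gamma^{4d})$ samples give additive error below $1$, which separates $K^2$ from $4K^2$. The total time is $\mathrm{poly}(n,K/\gamma)$. This proves the BPP entry.

For the SBQP entry, choose $d=O(n+\log K)$ with $4^d\ge4rNK^2$. Sums and products of block encodings [12] give a polynomial-size block encoding of $p_i(A)/\Gamma^d$, with any desired exponentially small error. Apply it to the maximally mixed state for a uniformly random $i$, and accept if the ancillas return to zero. The acceptance probability is

$$\frac1{rN\Gamma^{2d}}\sum_i\|p_i(A)\|_{\mathrm F}^2.$$

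This is at most $K^2\Gamma^{-2d}$ in the `False` case and at least $4K^2\Gamma^{-2d}$ in the `True` case, as required.

If $A$ is normal, the $q_i$ may be polynomials in $z$ and $\bar z$. Then Eq. (2) can be met for enclosed targets too. Thus the first row of Theorem 1 is classically easy in *every* geometry when restricted to normal operators.

***Local spectral amplifier.*** A Jordan chain of length $L$, closed by a link of weight $\mu$, has eigenvalues of modulus $\mu^{1/L}$. Ref. [8] uses this fact, with a Hamiltonian in place of $\mu$, to magnify small energies. However, the usual local encoding spends one term on each of the $L$ links. After normalization the accuracy is no longer constant.

We use the fact that the spectrum of a directed cycle depends only on the geometric mean of its weights. A term that acts rarely can therefore be very weak. In a binary counter, digit $i$ is active for a fraction $O(2^{-i})$ of the steps. Giving it weight $4^{1-i}$ keeps both the sum of the weights and their geometric mean of order one.

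We implement the counter with a moving head, as is common in one-dimensional Hamiltonian constructions [13]. We cannot penalize every illegal pattern, since that would again make the strength unbounded. Instead, the rules below split every string into independent counters, of which the leftmost dominates.

Take $\ell\ge2$ sites, each made of two qubits, with alphabet $\{\square,\triangleright,0,1\}$. Call $0$ and $1$ *bits*. A *cut*, written $|$, is an end of the chain, or a bond whose left symbol is not $\square$ and whose right symbol is not a bit. A *head* is a $\triangleright$, or a $\square$ followed by a bit. Exactly one of the following rules applies to each head. The head is underlined and $b$ is a bit.

$$\begin{aligned}
&\text{(R1)}\ \ \square\,\underline\square\,b\to\square\,0\,b, &&\text{(R2)}\ \ |\,\underline\square\,b\to|\triangleright b, &&\text{(R3)}\ \ \underline\triangleright\,0\to\square\,1,\\
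&\text{(R4)}\ \ \underline\triangleright\,1\to\square\,\triangleright, &&\text{(R5)}\ \ \square\,\underline\triangleright\,|\to\square\,0\,|, &&\text{(R6)}\ \ |\,\underline\triangleright\,|\to|\triangleright|.
\end{aligned}$$

Let $R_i$ apply the rule for a head at site $i$, and let it annihilate strings with no head there. It acts only on sites $i-1,i,i+1$. Let $Q_1$ project onto a bit at site $1$, and let $Q_\ell$ project onto $\square$ at site $\ell$. For an operator $G$ on a separate register, define

$$B=\sum_{i<\ell}4^{1-i}R_i+4^{1-\ell}R_\ell\otimes G+2(Q_1+Q_\ell).\tag{3}$$

**Lemma 1.** *Let $G$ be Hermitian and $6$-local, with $w(G)\le1$ and $G\succeq\eta I$ for some $\eta>0$. Put $L=2^{\ell+1}-3$. Then $B$ is $10$-local and $w(B)\le16/3$. There is $g\in(1/4,1]$, depending only on $\ell$, such that the following hold.*

*(i) $B$ is diagonalizable and $\kappa(B)\le4^L/\eta$.*

*(ii) For each $\mu\in\operatorname{spec}G$, the solutions of $\lambda^L=g^L\mu$ are eigenvalues of $B$. All other eigenvalues have modulus at least $1/6$.*

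*(iii) If $G|u\rangle=\mu|u\rangle$, then $|x(\mu)\rangle|u\rangle$ is an eigenvector with eigenvalue $g\mu^{1/L}$, where $|x(\mu)\rangle=\sum_{t=0}^{L-1}a_t\mu^{-t/L}|e_t\rangle$. The numbers $a_t>0$ and the distinct basis strings $e_t$ depend only on $\ell$.*

*(iv) The spectrum of $B$ lies on at most $4^\ell$ straight lines that depend only on $\ell$.*

*The data in (iii) and (iv) can be computed to $\mathrm{poly}(L)$ bits in time $\mathrm{poly}(L)$.*

The proof is in the End Matter, as are the proofs of Lemmas 2 and 3 and of Theorems 3 and 4.

***Classical hardness and quantum advantage.*** We feed the amplifier with standard Hermitian instances [6,14,15]. Let $\lambda_0(H)$ denote the ground energy of $H$.

**Lemma 2.** *Fix a constant $c\geq 1$ and a problem in BQP, QMA or PSPACE. An instance can be mapped in polynomial time to a number $\beta\in(0,1/2]$ and a $6$-local $H\succeq0$ with $w(H)\le1/2$, such that*

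$$\text{yes}\Rightarrow\lambda_0(H)\le\beta^c,\qquad\text{no}\Rightarrow\lambda_0(H)\ge\beta.$$

*Here $\beta^{-1}\le\mathrm{poly}(n)$ for BQP and QMA, and $\beta^{-1}\le2^{\mathrm{poly}(n)}$ for PSPACE. For BQP the map also lists a state $|\phi\rangle$ that has overlap at least $0.999$ with a ground state on yes-instances.*

Lemmas 1 and 2 settle the point gap $\min_{\lambda\in\operatorname{spec}B}|\lambda|$, with explicit constants.

**Theorem 2.** *Fix a rational $\delta\in(0,1/8)$. Consider diagonalizable $10$-local operators of strength at most $6$, and the problem of deciding whether the point gap is at most $\delta$ or at least $1/8$. For $K\le\mathrm{poly}(n)$ it is QMA-complete, and it is BQP-complete when yes-instances come with a guiding state of overlap $0.99$. For $K\le2^{\mathrm{poly}(n)}$ it is PSPACE-complete.*

*Proof of hardness.* Apply Lemma 2 with $c=7\log_2(1/\delta)+11$. Take the least $\ell\ge2$ with $2^{-L}\le\beta$, so that $L\le7\log_2(1/\beta)$. Set

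$$\eta=\delta^L/2,\qquad G=H+\eta I.$$

Then $\beta^c\le\eta/1000$. By Lemma 1(i), we may take $K=4^L/\eta=\beta^{-O(1)}$.

On a no-instance, every eigenvalue of $B$ has modulus at least $\min(1/6,g\beta^{1/L})\ge1/8$. On a yes-instance, $\mu_0=\lambda_0(G)$ lies in $[\eta,1.001\eta]$, so $B$ has the eigenvalue $g\mu_0^{1/L}\le\delta$.

For BQP, use the normalization of $|x(\eta)\rangle|\phi\rangle$ as the guiding state. The positive entries of $x(\eta)$ and $x(\mu_0)$ agree up to a factor $1.001$. Hence the overlap is at least $0.997$, even after rounding. ∎

To reach an arbitrary enclosed target, we pull the annulus back by a polynomial.

**Lemma 3.** *Let $F$ be enclosed and $\varepsilon>0$. There are constants $\delta,k,W$ such that the operators $B$ just constructed can be converted in polynomial time into instances $A$ of Problem 1 with the same answer. Moreover $\kappa(A)\le\mathrm{poly}(L)\kappa(B)$, and the guiding overlap is multiplied by at least $0.995$.*

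It remains to prove the containments in BQP, QMA and PSPACE. They hold in every geometry, by the singular-value method of [1]. Fix a finite union $F'\supseteq F_\varepsilon$ of rational squares at distance at least $d_0>0$ from $E_\varepsilon$. Put $\theta=d_0/(2K)$ and take a $(\theta\gamma/2)$-net of $F'$, with $\gamma=1$ in the unguided case.

In the `False` case, Eq. (1) gives $\sigma_{\min}(A-z)\ge2\theta$ at every net point. In the `True` case, some net point has $\|(A-z)v\|\le\theta\gamma/2$. The problem is thus a disjunction of ground-energy problems for the local Hamiltonians $(A-z)^\dagger(A-z)$. It lies in QMA for polynomial $K$ [14] and in PSPACE for exponential $K$ [15].

In the guided case, let $\Pi$ project onto the right singular vectors of $A-z$ with singular value at most $\theta$. At the net point above, $\|(I-\Pi)v\|\le\gamma/2$, so $\|\Pi\psi\|\ge\gamma/2$. Phase estimation on $|\psi\rangle$ detects this in polynomial time. This completes the proofs of Theorems 1 and 2.

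The quantum PCP conjecture [9] asserts that estimating a Hermitian ground energy to a constant fraction of the strength is QMA-hard. Theorem 2 proves this statement with the point gap in place of the ground energy, and with $K\le\mathrm{poly}(n)$ in place of Hermiticity. It does not imply the Hermitian conjecture.

***Bulk systems.*** Exponential condition numbers are known in skin-effect models and in particular Liouvillians [16]. We show that they are forced by locality and a positive density of non-normality. Let $\tau=N^{-1}\operatorname{Tr}$.

**Theorem 3.** *Let $A=\sum_{j=1}^mh_j$, where $\|h_j\|\le1$ and the support of each term meets at most $\Delta$ others. Put $y=1+\ln\kappa(A)$. Then*

$$\tau\big([A^\dagger,A]^2\big)\le C_\Delta\,y\ln^4(2+m/y).\tag{4}$$

*In particular, let $A_n$ be the sum of all translates of a fixed finite-range term on a periodic cubic lattice with $n$ sites, each holding a fixed number of qubits. Either $A_n$ is normal for all large $n$, or $\kappa(A_n)=e^{\Omega(n)}$.*

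Diagonalizability is not assumed, and vectorized Lindbladians are included. The runtime bound of [1] is therefore exponential on every non-normal family of this kind. Our last theorem shows that, in the worst case, no polynomial-time quantum algorithm handles exponential $K$ unless $\mathrm{BQP}=\mathrm{SBQP}$. A related link between non-Hermitian *dynamics* and postselection appears in [17].

**Theorem 4.** *Let $A$ be diagonalizable and $O(\log n)$-local, with $w(A)\le1$ and $K\le2^{\mathrm{poly}(n)}$. Let $\varepsilon^{-1}\le\mathrm{poly}(n)$. The following problems are SBQP-complete:*

*(a) deciding whether $\max|\operatorname{Im}\lambda|\ge\varepsilon$ or $\max|\operatorname{Im}\lambda|\le\varepsilon/2$;*

*(b) given $a\in[-1,1]$, deciding whether $\max\operatorname{Re}\lambda\ge a+\varepsilon$ or $\max\operatorname{Re}\lambda\le a$.*

*Hardness holds for real matrices, even when yes-instances come with a basis state that has inverse-polynomial overlap with a witnessing eigenvector.*

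Problem (a) is the $PT$-symmetry problem of [1], with the bound on $K$ relaxed from polynomial to exponential.

***Applications.*** The three applications proposed in [1] all have exposed targets. Take constants $0<a'<a<b<1$, and intersect the sets below with the disk $|z|\le W$.

- For $PT$-symmetry breaking, $E=\mathbb R$ and $F=\{|\operatorname{Im}z|\ge a\}$.
- For the Liouvillian gap, $E=\{0\}\cup\{\operatorname{Re}z\le-b\}$ and $F=\{-a\le\operatorname{Re}z\le-a'\}$.
- For the absolute gap of a Markov chain, $E=\{1\}\cup\{|z|\le1-b\}$ and $F=\{1-a\le|z|\le1-a'\}$.

In the regime of the first row of Theorem 1, all three are classically easy.

The same holds for the search version of the line gap problem, the main example of [1]. Fix $\varepsilon\in(0,1)$. Suppose $g_0=\min|\operatorname{Im}\lambda|\ge\varepsilon$, and that $|\psi\rangle$ guides an eigenvalue attaining this minimum. Take a grid of spacing $\varepsilon/8$. For each grid point $z_*$ with $|z_*|\le W+1$ and $|\operatorname{Im}z_*|\ge\varepsilon/2$, run the classical test with

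$$F=\{|z-z_*|\le\varepsilon/8\},$$
$$E=\{z:\ |z|\le W+2,\ |z-z_*|\ge\varepsilon/2,\ |\operatorname{Im}z|\ge|\operatorname{Im}z_*|-\varepsilon/4\}.$$

The target is exposed because the removed disk meets the removed strip. Output an accepted point with the least $|\operatorname{Im}z_*|$.

The grid point nearest the guided eigenvalue is accepted, so the output has $|\operatorname{Im}z_*|\le g_0+\varepsilon/8$. Its strip therefore contains no eigenvalue. Acceptance then implies that an eigenvalue lies within $\varepsilon/2$ of $z_*$.

***Discussions.*** Assuming $\mathrm{BPP}\ne\mathrm{BQP}$, Theorem 1 identifies the geometries that admit a superpolynomial quantum advantage in the guided, polynomially conditioned, constant-accuracy setting. They are exactly those in which the background encloses the target. In this setting the point gap algorithm of [1] has such an advantage and the line gap algorithm does not.

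Three limitations remain. First, the classical algorithm needs constant relative accuracy. At inverse-polynomial accuracy, the Hermitian problem is already BQP-hard [6]. Second, our hard instances have nonuniform couplings and unbounded interaction degree, and we claim no hardness for translation-invariant systems. Third, we give only an upper bound for unguided exposed targets with polynomial $K$. That case contains the problem in the Hermitian quantum PCP conjecture.

## End Matter

***Proof of Lemma 1.*** The symbols at sites $i,i+1$ after a move determine which rule was used. So $R_i$ maps the strings with a head at $i$ injectively to strings, and $\|R_i\|\le1$. Hence $w(B)\le4/3+4$. Since $R_\ell$ acts on four qubits, $B$ is $10$-local. We diagonalize $G$ unitarily and replace it by a scalar $\mu\in[\eta,1]$.

*Pieces.* Split a string at its cuts. Inside a piece, a symbol other than $\square$ can be followed only by a bit. There are two kinds of *inert* piece, which contain no head: a run of bits at the left end of the chain, and a run of $\square$'s at the right end. They are detected by $Q_1$ and $Q_\ell$. Every other piece is *active*. An active piece of length $s$ has one of the forms

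$$\mathsf D(x)=\square^{\,s-|x|}x\quad(1\le|x|\le s-1),\qquad \mathsf U(x)=\square^{\,s-1-|x|}\triangleright x\quad(0\le|x|\le s-1),$$

where $x$ is a bit string. It has exactly one head, at distance $s-1-|x|$ from its first site.

Rules R1–R5 read, in order,

$$\mathsf D(x)\to\mathsf D(0x)\ \ (|x|<s-1),\qquad \mathsf D(x)\to\mathsf U(x)\ \ (|x|=s-1),$$
$$\mathsf U(0x)\to\mathsf D(1x),\qquad\mathsf U(1x)\to\mathsf U(x),\qquad\mathsf U(\emptyset)\to\mathsf D(0)\ \ (s\ge2).$$

Rule R6 fixes the only active string of length one. Every active string begins with a non-bit and ends with a symbol other than $\square$. Therefore the moves preserve all cuts and all inert pieces.

Fixing the cuts and the inert pieces defines an invariant *sector*, and distinct sectors are orthogonal. A sector is the tensor product of the state spaces of its active pieces. On it, $B$ is a constant plus a sum of operators, one acting on each factor.

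*Cycles.* We claim that the orbit of $\mathsf D(x)$ visits every $\mathsf D(x'x)$ and $\mathsf U(x'x)$ exactly once, finishing at $\mathsf U(x)$. For $|x|=s-1$ this is R2. For shorter $x$ it follows by downward induction from

$$\mathsf D(x)\to\mathsf D(0x)\rightsquigarrow\mathsf U(0x)\to\mathsf D(1x)\rightsquigarrow\mathsf U(1x)\to\mathsf U(x).$$

Thus, for $s\geq2$,

$$\mathsf U(\emptyset)\to\mathsf D(0)\rightsquigarrow\mathsf U(0)\to\mathsf D(1)\rightsquigarrow\mathsf U(1)\to\mathsf U(\emptyset).$$

For every $s\geq1$, the active strings therefore form a single cycle of length $L_s=2^{s+1}-3$. The head distances along this cycle sum to

$$r_s=\sum_{j=0}^{s-2}j\,2^{s-j}+(s-1)=2^{s+1}-3s-1<L_s.$$

The head occupies the last site of the piece exactly once per cycle.

A piece starting at site $a$ thus contributes $4^{1-a}$ times a weighted cyclic shift with weights in $(0,1]$. The product $p$ of these weights is $4^{-r_s}$, multiplied by $\mu$ if the piece contains site $\ell$. The eigenvalues of the piece are $4^{1-a}p^{1/L_s}\omega$, with $\omega^{L_s}=1$.

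*Part (i).* Consider a cyclic shift with weights $w_t\in(0,1]$, product $p$ and geometric mean $\bar w$. The diagonal matrix with entries $\prod_{t'<t}(w_{t'}/\bar w)$ conjugates it to $\bar w$ times a unitary. The ratio of any two entries is a product of factors $w_t/\bar w$ along an arc of the cycle, so it is at most $1/p$.

Since $L_s+L_{s'}\le L_{s+s'}$, the $r_s$ in a sector sum to at most $L$. Each sector therefore has condition number at most $4^L/\mu$. After scaling each diagonalizer to norm one, the direct sum over sectors and over $\mu$ has condition number at most $4^L/\eta$.

*Part (ii).* The sector with a single active piece of length $\ell$ gives $\lambda^L=g^L\mu$, where $g=4^{-r_\ell/L}\in(1/4,1]$. In a sector with an inert piece, the constant is at least $2$ and the active pieces contribute at most $4/3$ in modulus. There $|\lambda|\ge2/3$.

In every remaining sector, the first piece is active and does not contain site $\ell$. If it has length one, then $|\lambda|\ge1-\sum_{a\ge2}4^{1-a}=2/3$. Otherwise $|\lambda|\ge1/4-\sum_{a\ge3}4^{1-a}=1/6$.

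*Parts (iii) and (iv).* List the cycle of a piece of length $\ell$ as $e_0,\dots,e_{L-1}=\mathsf U(\emptyset)$. Only the last link involves $\mu$. If $w_t$ is the weight of the link leaving $e_t$, substitution verifies (iii) with $a_t=\prod_{t'<t}(w_{t'}/g)$.

In any sector, $\mu$ affects only the modulus of the contribution of one piece. So each of the $4^\ell$ eigenvalues stays on a fixed explicit line as $\mu$ varies. Finally, $4^\ell=O(L^2)$, so all these data can be listed efficiently. ∎

***Proof of Lemma 2.*** Use verifiers built from NOT, Toffoli and paired Hadamard gates. This set is computationally universal, and its gates have rational entries and act on at most three qubits. Consider a verifier of size $T$ with maximum acceptance probability $p$. Kitaev's construction [14], rescaled to strength at most $1/2$, gives a $6$-local $H\succeq0$ with

$$(1-p)/\mathrm{poly}(T)\le\lambda_0(H)\le1-p,$$

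for an explicit polynomial.

For BQP and QMA, reduce the error to $2^{-r}$, so that $T=\mathrm{poly}(n,r)$. We may take $\beta=1/\mathrm{poly}(T)$, and a sufficiently large polynomial $r$ gives $2^{-r}\le\beta^c$. For PSPACE, there are verifiers over these gates with $p=1$ on yes-instances and $p\le1-2^{-\mathrm{poly}(n)}$ on no-instances [15].

For the guiding state we follow [6]. Precede the BQP circuit by idle steps that make up a fraction $0.9999$ of its length. Let $|\phi\rangle$ be the uniform superposition of the corresponding basis states of the history. Without its output term, $H$ has the history state as its unique ground state, with an inverse-polynomial gap [6]. The output term is positive semidefinite, so the second eigenvalue of $H$ is at least $1/\mathrm{poly}(T)$. On a yes-instance the history state has energy at most $2^{-r}$. It is therefore exponentially close to the ground state, which gives the stated overlap. ∎

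***Proof of Lemma 3.*** Choose $z_0\in\mathbb Q(i)$ in a bounded component of $\mathbb C\setminus E$ and within $\varepsilon/2$ of $F$. Let $V$ be the open $\varepsilon$-neighborhood of $\hat E$. Since $\partial\hat E\subseteq E$, we have $V\setminus\hat E\subseteq E_\varepsilon$.

The compact set $\hat E$ has connected complement. Hilbert's lemniscate theorem [11] therefore gives a nonconstant polynomial $q_0$ with

$$\max_{\hat E}|q_0|<1<\min_{\mathbb C\setminus V}|q_0|.$$

We may take its coefficients in $\mathbb Q(i)$. For a large constant $j$, the polynomial $q(z)=(z-z_0)q_0(z)^j$ has $|q|<1/16$ on $\hat E$ and $|q|>6$ outside $V$. Thus

$$1/16\le|q(z)|\le6\ \Longrightarrow\ z\in E_\varepsilon.\tag{5}$$

Let $D=\deg q$, and let $C(w)$ be the companion matrix of $q-w$. It is affine in $w$. Its eigenvalues are the solutions of $q(z)=w$, with eigenvectors $m(z)=(1,z,\dots,z^{D-1})^T$.

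Choose a rational $\delta\le1/16$ so small that the following holds. For every $|w|\le2\delta$, some solution $z$ lies within $\varepsilon/2$ of $z_0$, and $m(z)$ has normalized overlap at least $0.995$ with $m(z_0)$. For a shift $|\xi|\le\delta$, define

$$A=I\otimes C(0)+(B+\xi)\otimes\big(C(1)-C(0)\big).$$

Pad the new register to qubits, placing a fixed rational point of $E_\varepsilon$ on the unused diagonal entries. The locality and strength of $A$ are constant.

Diagonalizing $B$ turns $A$ into the direct sum of the $C(w)$ over $w\in\operatorname{spec}(B+\xi)$, together with the padding. On no-instances, Eq. (5) gives $\operatorname{spec}A\subseteq E_\varepsilon$. On yes-instances, $A$ has an eigenvalue in $F_\varepsilon$. Tensoring the guiding state with the normalized $m(z_0)$ gives the claimed overlap.

It remains to choose $\xi$ so that $A$ stays away from exceptional points. Let $w_1,\dots,w_{D-1}$ be the critical values of $q$, with multiplicity. By Lemma 1(iv), the shifts that put some $w_i$ in $\operatorname{spec}(B+\xi)$ lie on fewer than $J=4^\ell D$ known lines.

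Take a $J\times J$ grid of spacing $h=\delta/(2J)$ inside $|\xi|\le\delta$. The $h/4$-neighborhood of a line contains at most one point per row or at most one point per column, hence at most $J$ points. So some grid point is farther than $h/4$ from all the lines. In polynomial time we can find one at distance at least $h/8$.

For this $\xi$, each $C(w)$ is diagonalized by a Vandermonde matrix with bounded entries. Its squared determinant is a discriminant, whose modulus is a positive constant times $\prod_i|w-w_i|\ge(h/8)^{D-1}$. Its inverse therefore has norm at most $\mathrm{poly}(L)$. ∎

***Proof of Theorem 3.*** We may assume $\Delta\geq1$. Put $\nu=\tau([A^\dagger,A]^2)$ and

$$Z_1(t)=\tau\big(e^{tA^\dagger}e^{tA}e^{tA^\dagger}e^{tA}\big),\qquad Z_2(t)=\tau\big(e^{tA^\dagger}e^{tA^\dagger}e^{tA}e^{tA}\big).$$

Cyclicity of the trace gives

$$Z_1-Z_2=\tfrac12\tau\big([e^{tA^\dagger},e^{tA}]^2\big)=\tfrac12\nu t^4+O(t^5).\tag{6}$$

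We bound $f=\ln Z_1-\ln Z_2$ for complex $t$ using locality, and for real $t$ using $\kappa(A)$.

*Complex $t$.* Expand either $Z_a$ into monomials in the $h_j$ and $h_j^\dagger$. For $S\subseteq\{1,\dots,m\}$, let $\omega(S)$ collect the monomials whose index set is exactly $S$. Replacing each factor by its norm gives $|\omega(S)|\le(e^{4|t|}-1)^{|S|}$.

Operators with disjoint supports commute, and $\tau$ factorizes over them. So $\omega$ is multiplicative over the connected components of $S$ in the overlap graph. Thus $Z_a$ is a polymer partition function. The polymers are connected sets, and two polymers are incompatible, written $S\nsim S'$, if they meet or are adjacent.

At most $(e\Delta)^s$ polymers of size $s$ contain a given vertex. Hence there is $t_0=t_0(\Delta)\in(0,1]$ such that, for $|t|\le t_0$ and every polymer $S$,

$$\sum_{S'\nsim S}|\omega(S')|e^{|S'|}\le|S|(\Delta+1)\sum_{s\ge1}\big(e^2\Delta(e^{4|t|}-1)\big)^s\le|S|.$$

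Under this condition, the Kotecký–Preiss theorem [18] says that $Z_a\ne0$ and that $\ln Z_a$ is a sum over clusters. It also says that the clusters incompatible with $S$ have total absolute weight at most $|S|$. Every cluster is incompatible with some singleton, so $|\ln Z_a|\le m$. Therefore $f$ is analytic and $|f|\le2m$ on $|t|\le t_0$. By Eq. (6), its $t^4$ coefficient is $\nu/2$.

*Real $t$.* Let $X=e^{tA}$, and let $\Lambda$ be the diagonal part of the Jordan form. The nilpotent part commutes with $\Lambda$ and has norm at most one. In Schatten norms,

$$NZ_1=\|X\|_4^4\le\kappa(A)^4e^{4|t|}\|e^{t\Lambda}\|_4^4,\qquad NZ_2=\|X^2\|_2^2\ge\|e^{t\Lambda}\|_4^4.$$

The second bound is Schur's inequality. Also $Z_1\ge Z_2$ by Eq. (6). Hence $0\le f\le4y$ on $[-t_0,t_0]$.

*Conclusion.* Truncate the Taylor series of $f$ at degree $d=4+\lceil\log_2(2+m/y)\rceil$. On $[-t_0/2,t_0/2]$ the remainder is at most $2m2^{-d}\le y$, so the truncation is bounded by $5y$.

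V. Markov's inequality [19] states that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has $x^j$ coefficient of modulus at most $d^j/j!$. Therefore

$$\tfrac12\nu\,(t_0/2)^4\le5y\,d^4/24,$$

which proves Eq. (4).

In the translation-invariant case, $[A_n^\dagger,A_n]$ is a traceless sum of translates of a fixed finite-range operator. Expand it in Pauli strings. On a large lattice, each translation class that occurs has $n$ members, and their common coefficient does not depend on $n$. So $\nu=\nu_0n$ for a constant $\nu_0$.

If $\nu_0=0$, then $A_n$ is normal. Otherwise, note that the proof of Eq. (4) allows any fixed bound on $\|h_j\|$, after shrinking $t_0$. It gives $\nu_0\,n/y\le C\ln^4(2+n/y)$. Hence $n/y$ is bounded. ∎

***Proof of Theorem 4.*** *Containment.* For $t=\mathrm{poly}(n)$, a truncated Taylor series block-encodes $e^{\pm itA}$ with normalization $e^{O(t)}$ and any desired exponentially small error. Apply it to the maximally mixed state, with a random sign. Up to a known factor, the acceptance probability is $\sum_\pm\|e^{\pm itA}\|_{\mathrm F}^2$.

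In problem (a), this is at least $e^{2t\varepsilon}$ on yes-instances and at most $2NK^2e^{t\varepsilon}$ on no-instances. So $t=O((n+\log K)/\varepsilon)$ suffices. For problem (b), use $e^{t(A-a)}$ in the same way.

*Construction.* Take an SBQP circuit $U$ over the gates of Lemma 2, with output projector $\Pi$ and $p=\|\Pi U|0\rangle\|^2$. For an integer $r\geq1$, put $b=r+4$. Let $R$ apply $\operatorname{diag}(1,2^{-b})$ to every qubit, and let $\Pi'=\Pi+2^{-b}(I-\Pi)$. The matrix

$$M=2^rRU^\dagger\Pi'UR$$

is real and positive definite. It satisfies $\|M\|\le2^r$ and $\big\|M-2^rp|0\rangle\langle0|\big\|\le3\cdot2^{r-b}<1/4$.

Write $M=V_{L-1}\cdots V_1$, where $L\ge4$ now denotes a power of two and $V_1=\dots=V_r=2I$. Each other factor is a circuit gate, the identity, or one of the single-qubit matrices $\operatorname{diag}(1,\frac12)$ and $\operatorname{diag}(\frac12,1)$.

Requiring $j$ copies of the original circuit to accept makes the ratio between the yes and no thresholds exponential in $j$, while $L$ is $\mathrm{poly}(n,j)$. So we can choose $j=O(\log n)$ and $r$ such that $2^rp\ge8L$ on yes-instances and $2^rp\le1/4$ on no-instances.

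All eigenvalues of $M$ then lie in $(0,1/2]$, except for one eigenvalue $\mu\ge4(L+1)$ on yes-instances. Its unit eigenvector $|u\rangle$ has $|\langle0|u\rangle|\ge1/2$. Using a binary clock, define

$$A=\sum_{t=1}^{L-1}\Big(|t+1\rangle\langle t|\otimes V_t+|t\rangle\langle t+1|\otimes V_t^{-1}\Big)+|1\rangle\langle L|\otimes I.$$

This operator is real and $O(\log n)$-local, and $w(A)\le4L$.

We apply a gauge transformation of Hatano–Nelson type [20]. Let $S_t=V_{t-1}\cdots V_1$ and $S=\sum_t|t\rangle\langle t|\otimes S_t$, so that $\|S\|\|S^{-1}\|\le4^L$. Then

$$S^{-1}AS=T_0\otimes I+|1\rangle\langle L|\otimes M,$$

where $T_0$ is the adjacency matrix of a path. It suffices to study $T_\mu=T_0+\mu|1\rangle\langle L|$ for $\mu\in\operatorname{spec}M$. Define the monic Chebyshev polynomials

$$\chi_j(\zeta+\zeta^{-1})=\frac{\zeta^{j+1}-\zeta^{-j-1}}{\zeta-\zeta^{-1}}.$$

The characteristic polynomial of $T_\mu$ is $\chi_L-\mu$. The eigenvector for a root $\lambda$ has entries $x_t=\chi_{L-t}(\lambda)$.

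*Small $\mu$.* Let $\mu\le1/2$ and $\lambda=2\cos\vartheta$. At $\vartheta=(j+\frac12)\pi/(L+1)$, for $0\le j\le L$, the values of $\chi_L$ alternate in sign and have modulus at least one. So all $L$ roots are simple and lie in $(-2,2)$. At a root $|\sin((L+1)\vartheta)|\le1/2$, and hence

$$|\chi_L'(\lambda)|=\frac{|(L+1)\cos((L+1)\vartheta)-\mu\cos\vartheta|}{2\sin^2\vartheta}\ge\frac12.$$

*Large $\mu$.* Let $\mu\ge4(L+1)$, and write a root as $\lambda=\zeta+\zeta^{-1}$ with $\rho=|\zeta|\ge1$. Since $|\chi_L(\lambda)|\le(L+1)\rho^L$, we have $\rho\ge4^{1/L}$. For real $\vartheta$,

$$|\lambda-2\cos\vartheta|=\frac{|\zeta-e^{i\vartheta}||\zeta-e^{-i\vartheta}|}{\rho}\ge\frac{(\rho-1)^2}\rho\ge\ln^2\rho\ge L^{-2}.\tag{7}$$

The zeros of $\chi_L'$ lie in $[-2,2]$. So every root is simple, with $|\chi_L'(\lambda)|\ge L^{-2L}$.

Because $\chi_L(2)=L+1<\mu$, some real root exceeds $2$. By Eq. (7) it is at least $2+L^{-2}$. Moreover $\operatorname{Tr}T_\mu^2=2(L-1)$, so some root has $\operatorname{Re}(\lambda^2)<2$. If this root has $|\operatorname{Re}\lambda|\le2$, Eq. (7) gives $|\operatorname{Im}\lambda|\ge L^{-2}$. Otherwise $|\operatorname{Im}\lambda|^2>2$.

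Thus $A/(4L)$ has the correct answer for both problems, with $\varepsilon=1/(4L^3)$ and $a=1/(2L)$.

*Condition number.* In both cases, the spectral projectors $\operatorname{adj}(\lambda-T_\mu)/\chi_L'(\lambda)$ have norm at most $2^{\mathrm{poly}(n)}$. Take unit right eigenvectors as the columns of $P$. The rows of $P^{-1}$ then have the same norms as these projectors. Together with the bound on $S$, this gives $\kappa(A)\le2^{\mathrm{poly}(n)}$.

*Guiding state.* For large $\mu$, every root has $\rho<2$. Otherwise $|\chi_L(\lambda)|\ge\frac35\rho^L>2^{L-1}\ge2^r\ge\mu$. The corresponding eigenvector of $A$ is $\sum_tx_t|t\rangle S_t|u\rangle$, and

$$1-\rho^{-2}\le\frac{|x_t|\,|\zeta-\zeta^{-1}|}{\rho^{L+1-t}}\le2,\qquad\|S_tu\|\le2^{\min(t-1,r)},\qquad S_{r+1}u=2^ru.$$

Since $1<\rho<2$, the quantity $\rho^{-t}2^{\min(t-1,r)}$ is largest at $t=r+1$. The normalized eigenvector therefore has overlap at least

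$$\frac{1-\rho^{-2}}{4\sqrt L}=\Omega(L^{-3/2})$$

with the basis state $|r+1\rangle|0\rangle$. ∎
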